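\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Asymptotic Normality for Weighted Regression Estimators of Spillover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang and Forastiere (2025) estimate average spillover effects in clustered experiments by three weighted regressions. They show that all three equal a H\'ajek estimator and state a central limit theorem that allows clusters to grow. We give an elementary proof. One scalar identity, used twice, shows that the estimation error differs from a sum of independent cluster terms by at most a constant times the largest cluster weight, in $L^2$. The central limit theorem follows, standardized by the exact variance, under one condition that is weaker than the original pair of rate conditions. We make explicit an overlap condition and a variance bound on which the original proof relies, and show that the theorem fails without them. The matrix form of the identity handles conditional spillover effects.
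\end{abstract}

\section{Introduction}

In an experiment run in villages, schools or households, treating one person can change the outcomes of others. A common model for this is partial interference, under which such effects stay within clusters \citep{HH}. In this model \citet{FF}, henceforth FF, study weighted sums of the effects of one unit's treatment on another unit's outcome. They estimate these by weighted least squares (WLS), with rows indexed by dyads, by effect receivers or by effect senders. Their central result is that the three estimators equal one H\'ajek estimator (their Theorem~1), which is asymptotically normal (their Theorem~2). Their Theorems~3 and~4 extend the analysis to effects conditional on a sender's covariate.

FF prove normality at the level of dyads. They obtain a sub-Gaussian inequality from a cover of the dependence graph, use it in a perturbation bound for the inverse Gram matrix, and then apply the dependence-graph limit theorem of \citet{Ogburn} and the Cram\'er--Wold device. The argument ends with a statistic standardized by the sandwich variance, whereas the theorem is stated with the exact variance of the estimator.

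Three lines of earlier work are close to ours. The first treats clusters as the independent units, as in \citet{LH} for two-stage experiments and \citet{HL} for regression with unbounded cluster sizes. Our rate condition is a weighted scalar analogue of condition (12) of \citet{HL}. FF also remark, after their Theorem~4 and without details, that a cluster-level Lyapunov argument is possible. That observation deals with the linear part of the estimator. The usual route must still show that the random denominator concentrates and control its inverse. To reach the exact variance, it also needs a uniform integrability argument.

The second line concerns moments of ratio estimators, in survey sampling \citep{DS} and in importance sampling \citep[Theorem~2.1]{APSS}. From importance sampling we borrow the device of moving the random denominator into a remainder and using the boundedness of a self-normalized mean. The third line concerns regression on grouped data \citep{PA} and regression forms of H\'ajek estimators under interference \citep{AS,GD}.

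This note makes three contributions. First, it replaces the concentration, inversion and uniform integrability steps by a single finite-sample bound, Proposition~\ref{prop:linear}, whose proof only expands a fourth power. The one limit theorem needed afterwards is the classical one for independent bounded summands. Second, the bound shows that FF's first rate condition, and the logarithm in their second, can be dropped. Third, we identify two hypotheses that FF's proof uses in a stronger form than is printed. We assume them in the form used, and Remark~\ref{rem:overlap} and Example~\ref{ex:degenerate} show that the printed forms do not suffice.

Sections~\ref{sec:setup} and~\ref{sec:estimands} describe the design and the estimands. Section~\ref{sec:ase} states the main result, Section~\ref{sec:cse} treats conditional effects, and Section~\ref{sec:end} concludes. The whole proof of the main result is in Appendix~\ref{app:ase}.

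\section{Setup}\label{sec:setup}

There are $K$ clusters of sizes $n_1,\dots,n_K$, with $N=\sum_k n_k$ and $\bar n=\max_k n_k$. Unit $i$ of cluster $k$ is written $ik$ and has treatment $Z_{ik}\in\{0,1\}$. The cluster's treatment vector $\mathbf Z_k$ has a known law $\PP_\beta$, and $\mathbf Z_{-jk}$ is that vector without unit $jk$. Potential outcomes are fixed. Limits are taken along a sequence of populations with $N\to\infty$, and the constants $C$, $c$ and $c_0$ do not depend on $N$. For a random variable $\xi$, write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

\begin{assumption}[Partial interference]\label{as:pi}
The vectors $\mathbf Z_1,\dots,\mathbf Z_K$ are independent, and the observed outcome of unit $ik$ is $Y_{ik}=Y_{ik}(\mathbf Z_k)$.
\end{assumption}

\begin{assumption}[Bounded potential outcomes]\label{as:bounded}
$|Y_{ik}(\mathbf z_k)|\le C$ for all $ik$ and all $\mathbf z_k$.
\end{assumption}

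\section{Estimands}\label{sec:estimands}

A \emph{dyad} $d=(ik,jk)$ consists of a receiver $ik$ and a different unit $jk$ of the same cluster, the sender. Put $Y_d=Y_{ik}$ and $Z_d=Z_{jk}$. Each dyad has a fixed weight $S_d\ge0$, and we discard dyads of weight zero. Let $w_k$ be the total weight of the dyads in cluster $k$, and set
\begin{equation}\label{eq:q}
S_N=\sum_k w_k>0,\qquad \bar w=\max_k w_k,\qquad q^2=\sum_k w_k^2\le \bar w S_N .
\end{equation}

\begin{definition}[Average spillover effect, ASE]
Given a hypothetical assignment law $\PP_\alpha$, let $\bar Y_d(z)=\E_\alpha Y_{ik}(z,\mathbf Z_{-jk})$. Here the sender's treatment is set to $z$, and $\mathbf Z_{-jk}$ follows its marginal law under $\PP_\alpha$. Define
\[
\mu_z=S_N^{-1}\sum_d S_d\bar Y_d(z),\qquad \tau(\alpha)=S_N(\mu_1-\mu_0).
\]
\end{definition}

\begin{assumption}[Overlap]\label{as:overlap}
There is $c\in(0,1]$ such that $\PP_\beta(\mathbf z_k)\ge c\,\PP_\alpha(\mathbf z_{-jk})$ for every sender $jk$ and every $\mathbf z_k\in\{0,1\}^{n_k}$.
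\end{assumption}

Let $W_d=\PP_\alpha(\mathbf Z_{-jk})/\PP_\beta(\mathbf Z_k)$ and $B_d=S_dW_d$. Assumption~\ref{as:overlap} gives $0\le W_d\le 1/c$. Writing the expectation as a sum over $\mathbf z_k$ and cancelling $\PP_\beta(\mathbf z_k)$, we also obtain, for every function $f$,
\begin{equation}\label{eq:ipw}
\E\bigl[W_d\mathbf 1\{Z_d=z\}f(\mathbf Z_k)\bigr]=\E_\alpha f(z,\mathbf Z_{-jk}).
\end{equation}

\begin{remark}\label{rem:overlap}
On the support of $\PP_\beta$, Assumption~\ref{as:overlap} is weaker than FF's positivity condition $\PP_\beta(\mathbf z_k)\ge c$. For example, it allows a Bernoulli design with $\alpha=\beta$ and clusters of any size. Off the support, it requires both values of the sender's treatment to be feasible whenever $\PP_\alpha(\mathbf z_{-jk})>0$. Taking $f=1$ shows that this requirement is equivalent to \eqref{eq:ipw}, which FF use throughout.

Their Assumption~2 asks only that the support of $\PP_\beta$ contain that of $\PP_\alpha$, and this is not enough. Suppose clusters are pairs and both laws treat exactly one member, chosen at random. Then $\tau(\alpha)$ depends on $Y_{ik}(1,1)$, while the law of the data does not.
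\end{remark}

\section{Estimators for the average spillover effect}\label{sec:ase}

\subsection{Dyadic, receiver and sender formulations}

\begin{definition}[WLS estimators of FF]
For $A\in\{D,R,S\}$, the estimator $\hat\tau_A(\alpha)$ is $S_N$ times the slope of the WLS regression with the following rows.
\begin{itemize}
\item[$D$:] One row per dyad, with regressors $(1,Z_d)$, outcome $Y_d$ and weight $B_d$.
\item[$R$:] One row per receiver $ik$ and value $z\in\{0,1\}$, with regressors $(1,z)$, outcome $Y_{ik}$ and weight $\sum B_d\mathbf 1\{Z_d=z\}$. The sum is over dyads with receiver $ik$.
\item[$S$:] One row per sender $jk$, with regressors $(1,Z_{jk})$, outcome $\sum S_dY_d/\sum S_d$ and weight $\sum B_d$. The sums are over dyads with sender $jk$.
\end{itemize}
\end{definition}

The H\'ajek estimator is $\hat\tau_{hj}(\alpha)=S_N(\hat\mu_1-\hat\mu_0)$, where
\[
T_z=\sum_d B_d\mathbf 1\{Z_d=z\},\qquad
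\hat\mu_z=T_z^{-1}\sum_d B_d\mathbf 1\{Z_d=z\}Y_d .
\]

\begin{theorem}[Equivalence]\label{thm:equiv}
Each of the three regressions has a unique solution exactly when $T_0T_1>0$. In that case $\hat\tau_D(\alpha)=\hat\tau_R(\alpha)=\hat\tau_S(\alpha)=\hat\tau_{hj}(\alpha)$.
\end{theorem}

To speak of the variance, we must also define the estimators when some $T_z=0$. We then let $\hat\mu_z$ be any value in $[-C,C]$, for instance $0$, and set $\hat\tau_A(\alpha)=S_N(\hat\mu_1-\hat\mu_0)$.

\subsection{Inference for the ASE}

Define
\[
U_z=\sum_d B_d\mathbf 1\{Z_d=z\}(Y_d-\mu_z),\qquad L=U_1-U_0,\qquad \sigma^2=\var(L).
\]
The variance $\sigma^2$ is FF's sandwich variance $\Sigma_{A,(2,2)}$. Indeed, their score vector is $(U_0+U_1,U_1)^\top$, and their normalized expected Gram matrix is $J=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose inverse has second row $(-1,2)$.

\begin{proposition}[Linear approximation]\label{prop:linear}
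Under Assumptions~\ref{as:pi}--\ref{as:overlap}, for every population and every $A\in\{D,R,S\}$,
\[
\bigl\|\hat\tau_A(\alpha)-\tau(\alpha)-L\bigr\|_2\le 14\,Cc^{-2}\,\bar w .
\]
\end{proposition}

The remainder is thus of the same order as the bound on a single cluster's contribution to $L$. One condition makes both negligible.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose Assumptions~\ref{as:pi}--\ref{as:overlap} hold, $\sigma>0$ and $\bar w/\sigma\to0$. Then, for $A\in\{D,R,S\}$,
\[
\frac{\var(\hat\tau_A(\alpha))}{\sigma^2}\to1
\qquad\text{and}\qquad
\frac{\hat\tau_A(\alpha)-\tau(\alpha)}{\sqrt{\var(\hat\tau_A(\alpha))}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\begin{corollary}[Theorem 2 of FF]\label{cor:ff}
Let $M=\max_d S_d$ and $m=\min_d S_d$. Under Assumptions~\ref{as:pi}--\ref{as:overlap}, the conclusions of Theorem~\ref{thm:clt} hold if
\begin{equation}\label{eq:lower}
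\sigma^2\ge c_0Km^2\quad\text{for some }c_0>0
\end{equation}
and
\begin{equation}\label{eq:rate}
\frac{M^2K^{1/2}\bar n^4}{m\,S_N}\to0 .
\end{equation}
\end{corollary}

FF write the statistic with two factors involving a quantity $\tilde N$, which cancel. They require \eqref{eq:rate} with an extra factor $\log^2(2\bar n^2N)$, and they also require $\bar n^4/N\to0$.

Some lower bound on the variance is needed, since constant outcomes give $\sigma=0$. FF's proof uses exactly \eqref{eq:lower}. They infer it from their Assumption~9, stated in their appendix, which bounds below the variances of the unweighted cluster sums of $W_d$, $W_dZ_d$, $W_dY_d$ and $W_dZ_dY_d$. That inference is not valid in general, and Assumption~9 cannot replace \eqref{eq:lower} in any proof.

\begin{example}[Failure without the variance bound]\label{ex:degenerate}
Take $n_k=2$, and let both assignment laws be i.i.d.\ Bernoulli$(1/3)$. Put $\psi_{jk}=3$ if $Z_{jk}=1$ and $\psi_{jk}=-3/2$ otherwise. Set
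\[
S_{(1k,2k)}=1,\qquad S_{(2k,1k)}=2,\qquad Y_{1k}=2\psi_{1k},\qquad Y_{2k}=-\psi_{2k}.
\]
All printed hypotheses of FF's Theorem~2 hold, and so does their Assumption~9. However, $\sigma=0$ and $\lim\PP(\hat\tau_A(\alpha)<\tau(\alpha))>1/2$, so no positive rescaling of the error has a standard normal limit. The calculation is in Appendix~\ref{app:extra}.
\end{example}

\section{Estimators for the conditional spillover effect}\label{sec:cse}

This section is an extension and is not used in the main proof. Let $X_d$ be the sender's covariate. Write $\av f=S_N^{-1}\sum_dS_df_d$. For a value $x$ taken by some $X_d$, let $\av f_x$ be the $S_d$-weighted mean of $f_d$ over dyads with $X_d=x$. Put
\[
\bar X=\av X,\qquad \tilde X_d=X_d-\bar X,\qquad \tau_d=\bar Y_d(1)-\bar Y_d(0).
\]
The conditional spillover effect (CSE), on the scale of FF's estimators, is $\tau(\alpha,x)=S_N\av\tau_x$.

\subsection{Dyadic, receiver and sender formulations}

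The dyadic regression now uses the regressors
\[
\bigl(1,\;a_d,\;Z_d-\tfrac12,\;(Z_d-\tfrac12)a_d\bigr),\qquad a_d=\tilde X_d .
\]
The sender regression merges these rows by sender. It has the same coefficients, by the proof of Theorem~\ref{thm:equiv}.

For the receiver regression, fix a factorization $S_d/S_N=S^r_{jk|ik}S^r_{ik}$ and let $a_d=\sum_{j\ne i}S^r_{jk|ik}X_{jk}-\bar X$. Each dyad supplies two rows, $(1,0,Z_d,0)$ and $(0,a_d,0,Z_da_d)$, both with outcome $Y_d$ and weight $B_d$. Merging rows of each type by receiver and sender's treatment gives FF's receiver regression, with the weight blocks ordered as in the proof of their Proposition~3.

In each case, let $V$, $B$ and $Y$ be the design matrix, weight matrix and outcome vector, and let $\hat{\boldsymbol\beta}$ be the WLS coefficient vector. The estimator is $\hat\tau_A(\alpha,x)=S_N\ell^\top\hat{\boldsymbol\beta}$, where $\ell=(0,0,1,x-\bar X)^\top$. It may be defined arbitrarily when $V^\top BV$ is singular.

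\subsection{Inference for the CSE}

\begin{assumption}[Covariates]\label{as:x}
$|X_d|\le C$ and $|a_d|\le C$ for all $d$, and $\av{a^2}\ge c$.
\end{assumption}

FF state the first bound. They use the other two implicitly, when they treat the regressors and the inverse normalized Gram matrix as bounded. Following FF and \citet{AAIW}, we center at $\boldsymbol\beta^r=(\E V^\top BV)^{-1}\E V^\top BY$. Define
\begin{gather*}
\Omega=S_N^{-1}\E V^\top BV,\qquad U=V^\top B(Y-V\boldsymbol\beta^r),\\
\sigma_A^2(x)=\var(\ell^\top\Omega^{-1}U),\qquad b_A(x)=S_N\ell^\top\boldsymbol\beta^r-\tau(\alpha,x).
\end{gather*}
Here $\sigma_A^2(x)$ is the sandwich variance in FF's Theorem~4, and $b_A(x)$ is a nonrandom approximation error.

\begin{theorem}[Consistency and normality for the CSE]\label{thm:cse}
Suppose Assumptions~\ref{as:pi}--\ref{as:x} hold, and let $A\in\{D,R,S\}$.
\begin{enumerate}
\item[(i)] If $q\to0$ and $q/S_N\to0$, then $\hat\tau_A(\alpha,x)-\tau(\alpha,x)-b_A(x)\to0$ in probability.
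\item[(ii)] If $\sigma_A(x)>0$ and $\bar w/\sigma_A(x)\to0$, then
\[
\frac{\hat\tau_A(\alpha,x)-\tau(\alpha,x)-b_A(x)}{\sigma_A(x)}\xrightarrow{d}\mathcal N(0,1).
\]
The term $b_A(x)$ can be omitted if and only if $b_A(x)=o(\sigma_A(x))$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Approximation error]\label{prop:bias}
Suppose Assumptions~\ref{as:pi}--\ref{as:x} hold, and write $\tau_d=\theta_{3,d}+\theta_{4,d}X_d$. Then $b_A(x)\to0$ if, for $h\in\{3,4\}$, each of the following is $o(1/S_N)$:
\begin{gather}
\av{\theta_h\tilde X},\qquad \av{\theta_ha},\qquad \av{\theta_4a(\tilde X-a)},\label{eq:het}\\
\av{\theta_h}-\av{\theta_h}_x,\qquad \av{\theta_4a^2}/\av{a^2}-\av{\theta_4}_x.\label{eq:ind}
\end{gather}
\end{proposition}

\begin{remark}[Relation to Theorems 3 and 4 of FF]
Condition \eqref{eq:ind} is FF's Assumption~8. Their Assumption~7 controls the first two terms of \eqref{eq:het}, after summing over the finitely many fixed values of $\theta_h$. It also makes the third term zero. This is trivial for $D$ and $S$. For $R$ it holds because that assumption requires $\sum_jS^r_{jk|ik}=1$ and lets $\theta_{4,d}$ depend only on the receiver.

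Since $q^2\le M^2\bar n^3N$, their rate condition for consistency implies $qS_N\to0$. Part (i) therefore gives their Theorem~3 whenever $S_N$ is bounded away from zero, as it is for their outward, inward and pairwise weights.

The condition in part (ii) follows from \eqref{eq:lower} and \eqref{eq:rate} with $\sigma_A(x)$ in place of $\sigma$. The bias hypotheses of their Theorem~4 enter their proof only to obtain $b_A(x)=o(\sigma_A(x))$. We use this necessary and sufficient condition directly, and do not claim that their printed threshold $\omega_N$ implies it.
\end{remark}

\section{Conclusion and discussion}\label{sec:end}

For the ASE, normality holds as soon as the largest cluster weight is small relative to the standard error. The proof uses nothing about dependence within clusters, and cluster sizes appear only in the comparison with FF's rates. It does use independence across clusters. When interference crosses cluster boundaries, arguments based on Stein's method, such as those of \citet{Ogburn} and \citet{HT}, cover designs that ours does not. We have not revisited FF's results on variance estimation.

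\appendix

\section{Proofs for the average spillover effect}\label{app:ase}

\subsection{Equivalence of the estimators}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Rows with the same regressors can be merged, by adding their weights and taking the weighted mean of their outcomes, without changing the normal equations. Merging the dyadic rows by receiver and value of $Z_d$ gives regression $R$. Merging them by sender gives regression $S$, because $W_d$ depends on $d$ only through its sender.

In regression $D$, let $t_0$ and $t_1$ be the fitted values at $z=0$ and $z=1$. The objective is
\[
\sum_{z\in\{0,1\}}\ \sum_{d:Z_d=z}B_d(Y_d-t_z)^2 .
\]
It has a unique minimizer exactly when $T_0T_1>0$, namely $t_z=\hat\mu_z$. The slope is $t_1-t_0$.
\end{proof}

\subsection{Inference}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $z$, and put $e=\hat\mu_z-\mu_z$ and $\Delta=S_N-T_z$. Both $\hat\mu_z$ and $\mu_z$ lie in $[-C,C]$, so $|e|\le2C$. Also $U_z=T_ze$, including when $T_z=0$, since both sides then vanish. Hence
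\begin{equation}\label{eq:key}
S_Ne=U_z+\Delta e .
\end{equation}
This identity gives $|e|\le(|U_z|+2C|\Delta|)/S_N$. Inserting that bound into the last term of the same identity yields
\begin{equation}\label{eq:pointwise}
|S_Ne-U_z|\le |\Delta|\,(|U_z|+2C|\Delta|)/S_N .
\end{equation}

If $\xi_1,\dots,\xi_K$ are independent and centered with $|\xi_k|\le bw_k$, then
\begin{equation}\label{eq:fourth}
\E\Bigl(\sum_k\xi_k\Bigr)^4=\sum_k\E\xi_k^4+3\sum_{k\ne l}\E\xi_k^2\,\E\xi_l^2\le3b^4q^4 .
\end{equation}
By \eqref{eq:ipw}, $\E\Delta=\E U_z=0$, so each of $\Delta$ and $U_z$ is a sum of independent centered cluster terms. The contribution of cluster $k$ to $T_z$ lies in $[0,w_k/c]$. Its contribution to $U_z$ lies in $[-(C+\mu_z)w_k/c,\,(C-\mu_z)w_k/c]$. After centering, each contribution is bounded by the length of its interval. Thus \eqref{eq:fourth} applies to $\Delta$ with $b=1/c$ and to $U_z$ with $b=2C/c$.

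By \eqref{eq:pointwise}, the Cauchy--Schwarz inequality and \eqref{eq:q},
\[
\|S_Ne-U_z\|_2\le\frac{\|\Delta\|_4\,(\|U_z\|_4+2C\|\Delta\|_4)}{S_N}
\le\frac{4\sqrt3\,C}{c^2}\,\frac{q^2}{S_N}\le\frac{7C}{c^2}\,\bar w .
\]
The quantity $\hat\tau_A(\alpha)-\tau(\alpha)-L$ is the difference of these remainders for $z=1$ and $z=0$.
\end{proof}

We use Lindeberg's theorem in its bounded form \citep[Section~27]{Bill}. In a triangular array, suppose each row consists of independent centered variables whose variances sum to one and whose absolute values are at most $\varepsilon_N\to0$. Then the row sums converge in distribution to $\mathcal N(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
As just shown, $L$ is a sum of independent centered terms bounded by $4C\bar w/c=o(\sigma)$. Hence $L/\sigma\xrightarrow{d}\mathcal N(0,1)$. By Proposition~\ref{prop:linear}, the remainder $r=\hat\tau_A(\alpha)-\tau(\alpha)-L$ satisfies $\|r\|_2=o(\sigma)$. So $r/\sigma\to0$ in probability, and the triangle inequality for standard deviations gives
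\[
\Bigl|\sqrt{\var(\hat\tau_A(\alpha))}-\sigma\Bigr|\le\|r\|_2=o(\sigma).
\]
Slutsky's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ff}]
We have $\bar w\le M\bar n^2$ and $S_N\le KM\bar n^2$. Therefore
\[
\sqrt{c_0}\,\frac{\bar w}{\sigma}\le\frac{M\bar n^2}{K^{1/2}m}
\le\frac{M\bar n^2}{K^{1/2}m}\cdot\frac{KM\bar n^2}{S_N}
=\frac{M^2K^{1/2}\bar n^4}{m\,S_N}\to0 .\qedhere
\]
\end{proof}

\section{Proofs for the conditional spillover effect}

By \eqref{eq:ipw}, for any function $g$,
\[
\E[W_dg(Z_d)]=g(0)+g(1),\qquad \E[W_dg(Z_d)Y_d]=g(0)\bar Y_d(0)+g(1)\bar Y_d(1).
\]
For $A\in\{D,S\}$ we have $\av a=0$, so $\Omega=\operatorname{diag}(2,\,2\av{a^2},\,\frac12,\,\frac12\av{a^2})$. For $A=R$, the matrix $\Omega$ is block diagonal, with block $J$ on coordinates $(1,3)$ and block $\av{a^2}J$ on coordinates $(2,4)$. In all cases $\Omega^{-1}$, $\boldsymbol\beta^r$ and $\ell$ are bounded, and
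\begin{equation}\label{eq:beta}
\beta^r_3=\av\tau,\qquad \beta^r_4=\av{a\tau}/\av{a^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cse}]
Let $\Delta=S_N\Omega-V^\top BV$. By the definitions of $\Omega$ and $\boldsymbol\beta^r$, both $\Delta$ and $U$ have mean zero. Their entries are sums of independent centered terms of size $O(w_k)$, and so have variance $O(q^2)$. In particular $\sigma_A(x)=O(q)$. Under the hypothesis of (ii), \eqref{eq:q} then gives $q/S_N\le\bar w/q\to0$.

In both parts, therefore, $\|\Omega^{-1}\Delta\|_{\mathrm{op}}\le S_N/2$ with probability tending to one. On this event $V^\top BV$ is invertible. With $e=\hat{\boldsymbol\beta}-\boldsymbol\beta^r$, the normal equations $V^\top BVe=U$ become the matrix form of \eqref{eq:key}:
\[
S_Ne=\Omega^{-1}U+\Omega^{-1}\Delta e .
\]
It follows that $S_N|e|\le2|\Omega^{-1}U|=O_p(q)$, which proves (i).

Inserting this bound into the last term shows that $\Omega^{-1}\Delta e=O_p(q^2/S_N)=O_p(\bar w)$. Hence
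\[
\hat\tau_A(\alpha,x)-\tau(\alpha,x)-b_A(x)=\ell^\top\Omega^{-1}U+O_p(\bar w).
\]
The leading term has variance $\sigma_A^2(x)$ and is a sum of independent centered terms of size $O(\bar w)$. Lindeberg's theorem and Slutsky's lemma give the limit in (ii). A nonrandom shift preserves that limit exactly when the shift tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Substituting $\tau_d=\theta_{3,d}+\bar X\theta_{4,d}+\theta_{4,d}\tilde X_d$ into \eqref{eq:beta} gives
\begin{align*}
\beta^r_3&=\av{\theta_3}+\bar X\av{\theta_4}+\av{\theta_4\tilde X}
=\av{\theta_3}_x+\bar X\av{\theta_4}_x+o(1/S_N),\\
\beta^r_4&=\frac{\av{\theta_3a}+\bar X\av{\theta_4a}+\av{\theta_4a(\tilde X-a)}+\av{\theta_4a^2}}{\av{a^2}}
=\av{\theta_4}_x+o(1/S_N).
\end{align*}
Thus $\ell^\top\boldsymbol\beta^r=\av{\theta_3}_x+x\av{\theta_4}_x+o(1/S_N)=\av\tau_x+o(1/S_N)$.
\end{proof}

\section{Calculation for Example~\ref{ex:degenerate}}\label{app:extra}

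Outcomes are bounded and every cluster assignment has probability at least $1/9$. Since $S_N=3K$, FF's two rates are $O(K^{-1})$ and $O(K^{-1/2}\log^2K)$. The unweighted cluster sums of $(W_d,\,W_dZ_d,\,W_dY_d,\,W_dZ_dY_d)$ equal $(3,0,-9/4,0)$ at $\mathbf Z_k=(0,0)$ and $(6,6,9,9)$ at $\mathbf Z_k=(1,1)$. Each sum therefore has a fixed positive variance, and their Assumption~9 holds.

The $\psi_{jk}$ are independent with mean $0$ and variance $9/2$. Hence $\mu_0=\mu_1=\tau(\alpha)=0$, and population residuals coincide with outcomes. For a dyad with sender $jk$,
\[
W_dZ_d=1+\tfrac23\psi_{jk},\qquad W_d(1-Z_d)=1-\tfrac13\psi_{jk}.
\]
Put $\Psi_j=\sum_k\psi_{jk}$. The products $\psi_{1k}\psi_{2k}$ cancel in each $U_z$, leaving $U_0=U_1=2(\Psi_1-\Psi_2)$. In particular $\sigma=0$. Moreover, $T_1-T_0=2\Psi_1+\Psi_2$ and $T_z/(3K)\to1$ in probability. So $T_0T_1>0$ with probability tending to one, and then
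\[
\hat\tau_A(\alpha)=-\frac{6K(\Psi_1-\Psi_2)(2\Psi_1+\Psi_2)}{T_0T_1}.
\]
This converges in distribution to $-3(G_1-G_2)(2G_1+G_2)$, where $G_1$ and $G_2$ are independent standard normal variables. The two bracketed factors are centered, jointly normal and positively correlated. They have the same sign with probability greater than $1/2$, which proves the claim.

\end{document}
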